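# Mixed distorted stochastic dominance: a decomposition theorem for rank-linear functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed distorted stochastic dominance is the conjunction of a risk-averse and a risk-loving distorted order. For continuous, strictly increasing distortions, we determine all rank-linear functionals that preserve it. They are exactly the sums of two rank-linear functionals, one preserving each order, and they are recognized by a family of alternating inequalities. No smoothness is assumed, and the theorem also covers weighted orders such as $(1+\gamma)$-stochastic dominance. This corrects and extends the characterization through distorted expectations given by Lando and Bertoli-Barsotti. The decomposition fails for general functionals. For rank-dependent utility with continuous utility and weighting functions, we obtain explicit necessary and sufficient conditions in two cases: when the utility is concave or convex, and when the two orders are undistorted.

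## 1. Introduction

A dominance rule speaks for those decision makers whose preferences never contradict it. To interpret the rule, one must therefore know which preference functionals are *isotonic* with it, that is, order-preserving. This is well understood for second-order stochastic dominance (SSD), which expresses risk aversion, and for the increasing convex order (ICX), which expresses attraction to risk. Many decision makers, however, display both attitudes.

Lando and Bertoli-Barsotti (2019) introduced *distorted stochastic dominance* (DSD) by applying SSD to distribution functions transformed by a distortion $H$. They obtained a risk-loving version from ICX and a second distortion $K$, and called the conjunction of the two *mixed-DSD*. Their characterization theorem (Theorem 5) describes these orders through distorted expectations. The risk-averse order corresponds to distortions less convex than $H$, and the risk-loving order to those more convex than $K$. For mixed-DSD, the cited version of the theorem takes the intersection of the two classes. Only one direction of that statement holds (Example 1). The three parts of the theorem also concern linear utility only.

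For a single order, much more is known. Chew et al. (1987) and Ryan (2006) characterized the rank-dependent utility (RDU) functionals isotonic with SSD, and Chew and Mao (1995) treated general continuous preferences. Giovagnoli and Wynn (2011) found generating classes for orders in which both outcomes and probabilities are distorted. Their "double" ordering combines two such orders in opposite directions, and so differs from mixed-DSD. Mao and Wang (2022) characterized the RDU functionals isotonic with the fractional orders of Müller et al. (2017) and Huang et al. (2020). Wang and Wu (2025) settled the higher degrees and surveyed these results, while Laudagé and Liebrich (2026) studied monetary risk measures isotonic with the orders of Meyer (1977). We know of no corresponding characterization for the conjunction of a risk-averse and a risk-loving order, even for RDU with SSD and ICX.

We solve this problem for *rank-linear* functionals (Green and Jullien 1988; Segal 1989; Chew and Epstein 1989), which include RDU with continuous utility and weighting functions. Section 2 introduces these functionals and a family of weighted orders containing DSD for continuous, strictly increasing distortions. In section 3 we prove that a rank-linear functional preserves a mixed order if and only if it is the sum of a risk-averse and a risk-loving part. For linear models, the duality theory of Müller (1997) suggests such an answer, up to a closure. For nonlinear models it is no general principle: it fails for the minimum of two shifted distorted expectations, and it fails within RDU if the summands must be RDU. Section 4 derives the correct class of distorted expectations and exact trade-offs between utility curvature and probability weighting. Proofs are in the Appendix.

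## 2. Rank-linear functionals and weighted dominance

All random variables (RVs) take values in an open interval $I$, possibly $\mathbb R$. An RV is *simple* if it takes finitely many values. We use the left-continuous quantile function $Q_X(t)=\inf\{x:F_X(x)\ge t\}$. "Increasing" and "decreasing" are meant weakly and, for functions of two variables, in each variable.

Let $S=I\times(0,1)$, and write $(x,t)\ll(x',t')$ if $x<x'$ and $t<t'$. A *rectangle* is a set $R=[x,y)\times(s,t]$ whose lower and upper corners $(x,s)\ll(y,t)$ lie in $S$. We write $R\ll R'$ if the upper corner of $R$ is $\ll$ the lower corner of $R'$. The relations $R\ll z$ and $z\ll R$ are defined likewise.

**Definition 1.** A *weight* is a Borel measure on $S$ that is finite on $J\times(0,1)$ for every compact $J\subset I$. A *reference weight* is a weight that is positive on every rectangle and vanishes on every Borel set containing no pair $z\ll z'$.

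In particular, reference weights vanish on horizontal and vertical lines. If $v$ and the distortion $H$ are continuous and strictly increasing, then $dv(x)\,dH(t)$ is a reference weight. Indeed, if a set contains no pair $z\ll z'$, the convex hulls of its horizontal sections have disjoint interiors. Hence all but countably many sections have at most one point, and Fubini's theorem applies.

**Definition 2.** Fix $x_*\in I$. The *rank-linear functional* of a weight $\mu$ is
$$V_\mu(X)=\mu\{(x,t):x_*\le x<Q_X(t)\}-\mu\{(x,t):Q_X(t)\le x<x_*\}.$$
It is defined whenever both terms are finite.

This is Segal's measure representation. If $\mu$ has density $\partial_xU(x,t)$, then $V_\mu(X)=\int_0^1U(Q_X(t),t)\,dt$, with the normalization $U(x_*,t)=0$. Let $u$ be continuous and increasing, and let $\phi$ be a continuous distortion. Up to a constant, $d\mu=du\,d\phi$ gives the RDU functional (Quiggin 1982)
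$$V_{u,\phi}(X)=\int_0^1u(Q_X(t))\,d\phi(t).$$
For $u(x)=x$ this is the distorted expectation $\rho_\phi$ (Yaari 1987). In our convention $\phi$ acts on the distribution function, so a concave $\phi$ is pessimistic.

Given $X$ and $Y$, define the regions of gain and of loss by
$$D_+=\{(x,t):Q_Y(t)\le x<Q_X(t)\},\qquad D_-=\{(x,t):Q_X(t)\le x<Q_Y(t)\}.$$
Then $V_\mu(X)-V_\mu(Y)=\mu(D_+)-\mu(D_-)$.

**Definition 3.** Let $\alpha=(\alpha_+,\alpha_-)$ and $\beta=(\beta_+,\beta_-)$ be pairs of reference weights with $\alpha_+\le\alpha_-$ and $\beta_+\le\beta_-$. We write $X\ge_\alpha Y$ iff
$$\alpha_+(D_+\cap\{t\le p\})\ge\alpha_-(D_-\cap\{t\le p\}),\quad\forall p\in(0,1),$$
and $X\ge^\beta Y$ iff
$$\beta_+(D_+\cap\{t\ge p\})\ge\beta_-(D_-\cap\{t\ge p\}),\quad\forall p\in(0,1).$$
We write $X\ge_\alpha^\beta Y$ iff both hold.

By Lemma A1, the cuts may equivalently be made in $x$ instead of $t$. When the integrals involved are finite, we recover the following orders.

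- The weights $d\alpha_\pm=dx\,dH$ give $H$-DSD, denoted by $\ge_H$.
- The weights $d\beta_\pm=dx\,dK$ give risk-loving DSD, denoted by $\ge^K$, which we take to mean ICX between $K(F_X)$ and $K(F_Y)$. Mixed-DSD is denoted by $\ge_H^K$. Its power version has $H(t)=t^k$ and $K(t)=1-(1-t)^l$.
- The weights $d\alpha_\pm=dv\,dt$ give Meyer's order, including the rules of Huang et al. (2020) between the first and second degree. The weights $dv\,dH$ give orders of Giovagnoli and Wynn (2011).
- The weights $d\alpha_+=\gamma\,dx\,dt$ and $d\alpha_-=dx\,dt$, with $0<\gamma\le1$, give the $(1+\gamma)$-stochastic dominance of Müller et al. (2017).

Throughout, $H$ and $K$ are continuous, strictly increasing distortions. A functional $V$ is *isotonic* with an order if $V(X)\ge V(Y)$ whenever $X$ dominates $Y$ and both values are defined.

## 3. Characterization of mixed dominance through rank-linear functionals

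A *chain* of length $n$ is a sequence of rectangles $R_1\ll\dots\ll R_n$. Its coefficients are $c_1=1$ and
$$c_{j+1}=c_j\frac{\alpha_+(R_j)}{\alpha_-(R_{j+1})}\quad(j\text{ odd}),\qquad c_{j+1}=c_j\frac{\beta_-(R_j)}{\beta_+(R_{j+1})}\quad(j\text{ even}).$$
Think of odd rectangles as gains and even rectangles as losses, scaled by the $c_j$. Each loss is then exactly offset twice: for $\alpha$ by the gain before it, and for $\beta$ by the gain after it.

**Theorem 1**

Let $\alpha,\beta$ be as in Definition 3, and let $\mu$ be any weight. The following conditions are equivalent.

1) $V_\mu$ is isotonic with $\ge_\alpha^\beta$.

2) $V_\mu$ is isotonic with $\ge_\alpha^\beta$ on simple RVs.

3) Every chain of odd length $n$ satisfies
$$\sum_{j=1}^n(-1)^{j+1}c_j\,\mu(R_j)\ge0.\tag{1}$$

4) There are Borel functions $A,B:S\to[0,\infty)$, with $A$ decreasing and $B$ increasing, such that
$$A\,d\alpha_++B\,d\beta_+\ \le\ d\mu\ \le\ A\,d\alpha_-+B\,d\beta_-.\tag{2}$$

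5) $\mu=\mu_1+\mu_2$ for weights $\mu_1,\mu_2$ such that $V_{\mu_1}$ is isotonic with $\ge_\alpha$ and $V_{\mu_2}$ is isotonic with $\ge^\beta$.

For mixed-DSD, (2) is an identity:
$$d\mu=A(x,t)\,dx\,dH(t)+B(x,t)\,dx\,dK(t).\tag{3}$$
Thus absolute continuity with respect to the reference weights is a conclusion of the theorem. No relation between $H$ and $K$ is required, and $dH$ and $dK$ may even be mutually singular.

For a single order, two rectangles suffice.

**Proposition 1**

1) $V_\mu$ is isotonic with $\ge_\alpha$ iff $\mu(R)/\alpha_+(R)\ge\mu(R')/\alpha_-(R')$ whenever $R\ll R'$. This holds iff condition 4) of Theorem 1 holds with $B=0$.

2) $V_\mu$ is isotonic with $\ge^\beta$ iff $\mu(R)/\beta_-(R)\le\mu(R')/\beta_+(R')$ whenever $R\ll R'$. This holds iff condition 4) holds with $A=0$.

Take $d\mu=du\,d\phi$ with $u$ and $\phi$ continuous. For $u(x)=x$ and DSD, Proposition 1 gives the classes in parts 1) and 2) of Theorem 5 of Lando and Bertoli-Barsotti. For $(1+\gamma)$-stochastic dominance, it says that the product of the slopes of $u$ and $\phi$ on $R$ is at least $\gamma$ times the product on $R'$. This is the criterion of Mao and Wang (2022).

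### 3.1. Some examples

In these examples $I=\mathbb R$ and $H(t)=K(t)=t$, so that mixed-DSD is the conjunction of SSD and ICX.

*Example 1. The intersection of the two classes is too small.* The only distortion that is both concave and convex is the identity. Part 3) of the cited Theorem 5 would therefore make mixed-DSD equivalent to $E(X)\ge E(Y)$. This fails for $Y=0$ and $X=\pm1$ with equal probabilities. Since the identity is self-dual, the example does not depend on conventions about dual distortions.

*Example 2. Arbitrarily long chains are needed.* Fix $m\ge1$, and let $E\subset(0,1)$ be a union of $m+1$ disjoint nondegenerate closed intervals. Take $d\mu=(1+m^{-1}\mathbf 1_E(t))\,dx\,dt$, which gives a multiple of a distorted expectation. The sum in (1) is a positive multiple of the alternating sum of the average densities on the $R_j$. For length $2i+1$ with $i\le m$, this is at least $1-i/m\ge0$. A chain of length $2m+3$ lying alternately outside and inside $\mathbb R\times E$ gives $-1/m$. Hence condition 3) cannot be restricted to chains of bounded length.

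*Example 3. Rank-linearity cannot be dropped.* The functional
$$V(X)=\min\Big\{2\int_0^{1/2}Q_X(t)\,dt,\ \ 2\int_{1/2}^1Q_X(t)\,dt-2\Big\}$$
is isotonic with the mixed order. Suppose that $V=V_1+V_2$ on simple RVs, where $V_1$ and $V_2$ are any real functionals isotonic with SSD and ICX, respectively. Write $(x,y)$ for the fair lottery on $x\le y$, so that $V(x,y)=\min\{x,y-2\}$.

Both $V_i$ preserve first-order dominance, and $V(1,3)=V(3,3)=V(1,5)=1$. Hence each $V_i$ takes a single value on these three lotteries. This leads to the contradiction
$$2=V_1(2,4)+V_2(2,4)\le V_1(3,3)+V_2(1,5)=V(1,3)=1.$$

## 4. Distorted expectations and rank-dependent utility

In this section $\phi$ is a continuous distortion, and $u$ is continuous, increasing and nonconstant on $I$. Primes denote right derivatives. We write $H\ge_{CX}\phi$ if $\phi\circ H^{-1}$ is concave, and $\phi\ge_{CX}K$ if $\phi\circ K^{-1}$ is convex.

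**Definition 4.** A *splitting* of $\phi$ is a pair of functions $a,b:(0,1)\to[0,\infty)$, with $a$ decreasing and $b$ increasing, such that $d\phi=a\,dH+b\,dK$.

**Corollary 1**

1) $\rho_\phi$ is isotonic with $\ge_H^K$ iff $\phi$ has a splitting. Equivalently, $\phi$ is a convex combination of continuous distortions $\phi_1,\phi_2$ with $H\ge_{CX}\phi_1$ and $\phi_2\ge_{CX}K$.

2) Let $Q_X,Q_Y$ be integrable for $dH$ and $dK$. Then $X\ge_H^KY$ iff $\rho_\phi(X)\ge\rho_\phi(Y)$ for every such $\phi$ for which both sides are finite.

3) Let $G$ be a continuous, strictly increasing distortion. Then $\ge_H^K$ implies $\ge_G$ iff $H\ge_{CX}G$, and it implies $\ge^G$ iff $G\ge_{CX}K$.

The correct class is thus the convex hull of the two one-sided classes. Part 3) strengthens the comparison results of Levy and Wiener (1998) and of Lando and Bertoli-Barsotti (2019, Theorem 1): the convexity condition remains necessary even when a constraint of the opposite type is added.

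With nonlinear utility, the conditions on $u$ and $\phi$ interact. Let $a_*,b_*$ be the pointwise infima, and $a^*,b^*$ the pointwise suprema, of $a$ and $b$ over all splittings of $\phi$. For a nonconstant increasing function $f$ that is concave or convex, put
$$r_f=\frac{\inf f'}{\sup f'}\in[0,1],$$
with $r_f=0$ if $f'$ is unbounded.

**Theorem 2**

1) If $u$ is concave, $V_{u,\phi}$ is isotonic with $\ge_H^K$ iff $\phi$ has a splitting and $b_*\le r_u\,b^*$ on $(0,1)$.

2) If $u$ is convex, $V_{u,\phi}$ is isotonic with $\ge_H^K$ iff $\phi$ has a splitting and $a_*\le r_u\,a^*$ on $(0,1)$.

The utility enters through a single number. In this respect the result resembles the comparison of greediness and pessimism by Chateauneuf et al. (2005), which concerns a different order.

*Example 4.* Let $H(t)=t^2$, $K(t)=t$ and $\phi'(t)=\frac37(1+4t^2)$. Omitting the factor $\frac37$, a splitting satisfies $1+4t^2=2t\,a(t)+b(t)$ almost everywhere. Taking $a=0$ gives $b^*=1+4t^2$. Since $a$ decreases and $b\ge0$, we have $2a\le4$ on $(\frac12,1)$, and so $b\ge(2t-1)_+^2$. This bound is attained by taking $2a=1/t+4t$ on $(0,\frac12]$ and $2a=4$ afterwards.

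Hence $\sup b_*/b^*=1/5$, and a concave $u$ gives an isotonic functional exactly when $r_u\ge1/5$. If such a $u$ is nonlinear, Proposition 1 shows that the functional preserves neither component order.

For the conjunction of SSD and ICX, we can treat every $u$. Call a function $f$ on an open interval *decomposable* if it is the sum of an increasing concave and an increasing convex function. Let $df'=\pi_f-\nu_f$ be the Jordan decomposition, and put
$$P_f(x)=\pi_f\{y:y\le x\},\qquad N_f(x)=\nu_f\{y:y>x\}.$$
By minimality of the Jordan decomposition, $P_f$ and $N_f$ are bounded by the derivatives of the convex and concave summands, respectively. Consequently,
$$f'=m_f+N_f+P_f$$
for a constant $m_f\ge0$. Write $\bar P_f=\sup P_f$ and $\bar N_f=\sup N_f$ for the total rise and the total fall of $f'$.

For decomposable $u$ and $\phi$, let $\Gamma(u,\phi)$ be the supremum of
$$\sum_{i=1}^n\Big\{P_\phi(t_i)\big[N_u(x_{i-1})-N_u(x_i)\big]+N_\phi(t_i)\big[P_u(x_i)-P_u(x_{i-1})\big]\Big\}\tag{4}$$
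over all $n\ge1$, all $x_0\le\dots\le x_n$ in $I$ and all $t_1\le\dots\le t_n$ in $(0,1)$.

**Theorem 3**

$V_{u,\phi}$ is isotonic with the conjunction of SSD and ICX iff $u$ and $\phi$ are decomposable and
$$m_u\,m_\phi\ge\Gamma(u,\phi).$$
If $u$ is concave, convex, or convex up to some point and concave after it, this inequality reads
$$m_u\,m_\phi\ge\bar N_u\bar P_\phi+\bar P_u\bar N_\phi,\tag{5}$$
with the convention $0\cdot\infty=0$.

In particular, for concave $u$ and convex $\phi$, condition (5) reduces to
$$r_u+r_\phi\ge1.$$
For the $\phi$ of Example 4 this requires $r_u\ge4/5$. Replacing SSD by the power order with $H(t)=t^2$ therefore lowers the threshold from $4/5$ to $1/5$.

This case also shows why rank-linear summands are needed even to study RDU. By Proposition 1, the density $u'(x)\phi'(t)$ of an RDU functional isotonic with SSD is a product of two decreasing functions. For ICX it is a product of two increasing functions. Such products, and their sums, are supermodular. If $u$ is concave, $\phi$ is convex and neither is linear, the density is not supermodular. When $r_u+r_\phi\ge1$, the functional thus has a decomposition as in Theorem 1, but none into RDU functionals.

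## 5. Conclusion

For the weighted orders of Definition 3, a rank-linear functional respects the conjunction of a risk-averse and a risk-loving rule exactly when it is a sum of two functionals, one respecting each rule. This identifies the full isotonic rank-linear class of mixed-DSD for continuous, strictly increasing distortions. A single order can be tested on pairs of rectangles, whereas the mixed order can require arbitrarily long chains. For RDU, Theorem 1 gives an exact criterion in general, and Theorems 2 and 3 reduce it to explicit trade-offs in the cases they cover.

## APPENDIX

The proof of Theorem 1 uses two lemmas.

**Lemma A1.** $X\ge_\alpha Y$ iff $\int_{D_+}A\,d\alpha_+\ge\int_{D_-}A\,d\alpha_-$ for every decreasing Borel function $A\ge0$. Similarly, $X\ge^\beta Y$ iff $\int_{D_+}B\,d\beta_+\ge\int_{D_-}B\,d\beta_-$ for every increasing Borel function $B\ge0$. The same equivalences hold if the cuts in Definition 3 are made in $x$.

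*Proof*

Let $(x,t)\in D_+$ and $(x',t')\in D_-$. Clearly $t\ne t'$. If $t<t'$, then $x<Q_X(t)\le Q_X(t')\le x'$. If $t'<t$, then $x'<Q_Y(t')\le Q_Y(t)\le x$. So the two points are always comparable under $\ll$.

Suppose that $X\ge_\alpha Y$, and let $L=\{A>c\}$. If $L\cap D_-$ is nonempty, let $p$ be the supremum of its second coordinates. Every point of $D_+\cap\{t<p\}$ is $\ll$ some point of $L\cap D_-$, and hence lies in $L$. Since lines are null,
$$\alpha_+(L\cap D_+)\ge\alpha_+(D_+\cap\{t\le p\})\ge\alpha_-(D_-\cap\{t\le p\})\ge\alpha_-(L\cap D_-).$$
For $p=1$, the middle inequality follows by monotone convergence. The resulting inequality is trivial if $L\cap D_-$ is empty. Integrating over $c>0$ proves one direction, and taking $A=\mathbf 1_{\{t\le p\}}$ proves the other.

For $\beta$, use $\{B>c\}$ and the infimum of the second coordinates. The argument is symmetric in the two coordinates, which gives the last assertion. ∎

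**Lemma A2.** Let $R=[x,y)\times(s,t]$, let $\lambda$ be a reference weight, and let $\sigma$ be a finite signed measure on $R$ with $\sigma(R)>0$. For every sufficiently small $\delta>0$ there is a rectangle $T_\delta\subset R$ with $\lambda(T_\delta)=\delta$ and $\sigma(T_\delta)>0$. These rectangles can be chosen so that $\lambda'(T_\delta)\to0$ as $\delta\to0$, for every reference weight $\lambda'$.

*Proof*

The map $r\mapsto\lambda([x,r)\times(s,t])$ is continuous and strictly increasing on $[x,y]$. Cut $R$ from the left into vertical strips of $\lambda$-mass $\delta$, leaving a remainder $[r_\delta,y)\times(s,t]$ of mass less than $\delta$. As $\delta\to0$ we have $r_\delta\to y$, so the $|\sigma|$-mass of the remainder tends to zero. Hence, for small $\delta$, some strip has positive $\sigma$-mass.

The widths of the strips tend to zero uniformly, because the inverse of the map is uniformly continuous. Uniform continuity of the corresponding map for $\lambda'$ gives the last claim. ∎

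We shall also use the following construction. Let $T_j=[x_j,y_j)\times(s_j,t_j]$, $j\le n$, be a chain in which each rectangle is labelled as a gain or a loss. On $(s_j,t_j]$, set $(Q_X,Q_Y)=(y_j,x_j)$ for a gain and $(x_j,y_j)$ for a loss. Let both functions equal $x_1$ on $(0,s_1]$, $y_j$ on $(t_j,s_{j+1}]$, and $y_n$ on $(t_n,1)$. These are quantile functions of simple RVs, for which $D_+$ is the union of the gains and $D_-$ is the union of the losses. We say that $X,Y$ *realize* the labelled chain.

**Proof of Theorem 1**

For a chain $R_1\ll\dots\ll R_n$, put $e_0=0$ and define $e_1,\dots,e_n$ successively by
$$\mu(R_j)=\begin{cases}e_j\,\alpha_+(R_j)+e_{j-1}\,\beta_+(R_j),&j\text{ odd},\\ e_{j-1}\,\alpha_-(R_j)+e_j\,\beta_-(R_j),&j\text{ even}.\end{cases}\tag{A1}$$
Call $e_n$ the *value* of the chain. For odd $n$, substitute (A1) into the sum in (1). By the definition of the $c_j$, all terms cancel except $c_ne_n\alpha_+(R_n)$. So 3) says that every chain of odd length has nonnegative value.

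*1) implies 2).* This is immediate.

*2) implies 3).* Suppose that $n$ is odd and $e_n<0$. Replace $\mu(R_j)$ in (A1) by $\mu(R_j)+(-1)^{j+1}\varepsilon$, and denote the solution by $e'_j$, with $e'_0=0$. Fix $\varepsilon>0$ so small that $e'_n<0$. On $R_j$, define the signed measure
$$\sigma_j=\begin{cases}e'_j\alpha_++e'_{j-1}\beta_+-\mu,&j\text{ odd},\\ \mu-e'_{j-1}\alpha_--e'_j\beta_-,&j\text{ even}.\end{cases}$$
Then $\sigma_j(R_j)=\varepsilon$.

Apply Lemma A2 successively to obtain rectangles $T_j\subset R_j$ with $\sigma_j(T_j)>0$, with $\alpha_+(T_1)=\delta$, and with
$$\alpha_-(T_{j+1})=\alpha_+(T_j)\quad(j\text{ odd}),\qquad\beta_+(T_{j+1})=\beta_-(T_j)\quad(j\text{ even})\tag{A2}$$
for $j<n$. This is possible for small $\delta$ because, by induction, each prescribed mass is positive and tends to zero with $\delta$.

Let $X,Y$ realize this chain, with the odd rectangles as gains. Group the rectangles as $(T_1,T_2),(T_3,T_4),\dots,T_n$. In each pair the gain lies entirely below the loss, and their $\alpha$-masses agree by (A2). Hence $X\ge_\alpha Y$. The grouping $T_1,(T_2,T_3),\dots,(T_{n-1},T_n)$ shows in the same way that $X\ge^\beta Y$. However, (A2) also gives
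$$0<\sum_{j=1}^n\sigma_j(T_j)=e'_n\alpha_+(T_n)-\big(V_\mu(X)-V_\mu(Y)\big).$$
Thus $V_\mu(X)<V_\mu(Y)$, contradicting 2).

*3) implies 4).* We optimize over chains, as in the Jordan decomposition of functions of two variables with bounded Arzelà variation (see Adams and Clarkson 1934). Let $A(z)$ be the infimum of the values of odd chains whose last rectangle is $\ll z$. Let $B(z)$ be the supremum of the values of even chains with the same property, including the empty chain, whose value is $0$.

By 3), we have $0\le A<\infty$, and clearly $B\ge0$. The function $A$ is decreasing and $B$ is increasing. Both are Borel, since the sets $\{A<c\}$ and $\{B>c\}$ are open.

Let $z\ll R\ll z'$. Appending $R$ to an even chain below $z$ with value $e$ gives
$$A(z')\alpha_+(R)+e\,\beta_+(R)\le\mu(R).$$
Appending $R$ to an odd chain below $z$ with value $e$ gives
$$\mu(R)\le e\,\alpha_-(R)+B(z')\beta_-(R).$$
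Taking the supremum over $e$ in the first inequality and the infimum in the second, we obtain
$$A(z')\alpha_+(R)+B(z)\beta_+(R)\ \le\ \mu(R)\ \le\ A(z)\alpha_-(R)+B(z')\beta_-(R).\tag{A3}$$
In particular, $B$ is finite. By monotonicity, $A$ and $B$ are bounded on compact subsets of $S$.

Next, $A$ and $B$ are continuous almost everywhere for every reference weight. To see this, put
$$\underline A(z)=\sup_{z\ll w}A(w),\qquad\overline A(z)=\inf_{w\ll z}A(w).$$
These functions are semicontinuous, and $A$ is continuous wherever they agree. If $z\ll z'$, an intermediate point shows that $\underline A(z)\ge\overline A(z')$. So, for each rational $q$, the Borel set $\{\underline A<q<\overline A\}$ contains no pair $z\ll z'$ and is null. The same argument applies to $-B$.

Fix a rectangle and divide it into $k^2$ congruent rectangles. Apply (A3) to each of them, with $z$ and $z'$ within distance $1/k$ of its lower and upper corners, and add the results. As $k\to\infty$, dominated convergence yields (2) evaluated on the fixed rectangle. The rectangles, together with the empty set, form a semiring generating the Borel sets, and countably many of them cover $S$. The three measures in (2) are finite on rectangles. By Carathéodory's extension formula, the inequalities therefore hold on all Borel sets.

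*4) implies 5).* Put $d\tau_1=A\,d(\alpha_--\alpha_+)$ and $d\tau_2=B\,d(\beta_--\beta_+)$. By (2) and the Radon–Nikodym theorem,
$$d\mu=A\,d\alpha_++B\,d\beta_++\theta\,d(\tau_1+\tau_2)$$
for a Borel function $\theta$ with values in $[0,1]$. Set $d\mu_1=A\,d\alpha_++\theta\,d\tau_1$ and $d\mu_2=B\,d\beta_++\theta\,d\tau_2$. These are weights with sum $\mu$. If $X\ge_\alpha Y$, Lemma A1 gives
$$\mu_1(D_+)\ge\int_{D_+}A\,d\alpha_+\ge\int_{D_-}A\,d\alpha_-\ge\mu_1(D_-).$$
The argument for $\mu_2$ is the same.

*5) implies 1).* Wherever $V_\mu$ is defined, so are $V_{\mu_1}$ and $V_{\mu_2}$, and $V_\mu$ is their sum. ∎

**Proof of Proposition 1**

1) Suppose that $R\ll R'$ and $\mu(R)/\alpha_+(R)<e<\mu(R')/\alpha_-(R')$. Lemma A2 gives rectangles $T\subset R$ and $T'\subset R'$ with $\alpha_+(T)=\alpha_-(T')=\delta$ and $\mu(T)<e\delta<\mu(T')$. Realizing $T$ as a gain and $T'$ as a loss gives $X\ge_\alpha Y$ and $V_\mu(X)<V_\mu(Y)$. So isotonicity implies the two-rectangle inequality.

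That inequality implies (A3) with $B=0$ and $A(z)=\inf_{R\ll z}\mu(R)/\alpha_+(R)$. The limit argument above then gives (2) with $B=0$, which implies isotonicity by Lemma A1.

2) Argue in the same way, with the loss placed before the gain, $A=0$ and $B(z)=\sup_{R\ll z}\mu(R)/\beta_-(R)$. ∎

**Proof of Corollary 1**

Suppose that $d\mu=du\,d\phi$ satisfies (3). For a nondegenerate compact interval $J\subset I$, let $s_J$ be the slope of the chord of $u$ over $J$. Let $A_J(t)$ and $B_J(t)$ be the averages of $A(\cdot,t)$ and $B(\cdot,t)$ over $J$. Then
$$s_J\,d\phi=A_J\,dH+B_J\,dK.\tag{A4}$$
Thus $(A_J/s_J,B_J/s_J)$ is a splitting whenever $s_J>0$.

1) Necessity follows from Theorem 1 and (A4). Conversely, a splitting gives (3) for $u(x)=x$, with $A=a$ and $B=b$. For the second formulation, note that a continuous distortion $\phi_1$ satisfies $H\ge_{CX}\phi_1$ iff it has a decreasing density with respect to $dH$. The analogous statement holds for $\phi_2$ and $K$.

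2) One direction is part 1). For the other, take $\phi=\min\{H/H(p),1\}$ and $\phi=(K-K(p))_+/(1-K(p))$ for $p\in(0,1)$.

3) If $\ge_H^K$ implies $\ge_G$, then $\phi=\min\{G/G(p),1\}$ gives an isotonic functional and so has a splitting $(a,b)$. Since $d\phi=0$ on $(p,1)$ and $b$ is nonnegative and increasing, $b=0$ everywhere. Hence $G\circ H^{-1}$ is concave on $[0,H(p)]$ for every $p$, and by continuity on $[0,1]$. Conversely, if $dG=a\,dH$ with $a$ decreasing, apply Lemma A1 to $A=a(t)\mathbf 1_{\{t\le p\}}$. The risk-loving statement is symmetric. ∎

**Proof of Theorem 2**

We first show that, if $\phi$ has a splitting, then $(a^*,b_*)$ and $(a_*,b^*)$ are splittings. All four functions are monotone. They are finite because every splitting satisfies $a(t)H(t)\le1$ and $b(t)(1-K(t))\le1$.

Let $h$ and $k$ be the densities of $dH$ and $dK$ with respect to their sum. Two splittings $(a,b)$ and $(\tilde a,\tilde b)$ satisfy $(\tilde a-a)h=(b-\tilde b)k$ almost everywhere. Taking positive parts shows that $(a\vee\tilde a,\,b\wedge\tilde b)$ is a splitting.

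We can therefore choose splittings $(a_n,b_n)$, with $a_n$ increasing and $b_n$ decreasing in $n$, that converge to $(a^*,b_*)$ at every rational point. By monotonicity in $t$, they converge outside a countable set. Since $dH$ and $dK$ have no atoms, passing to the limit shows that $(a^*,b_*)$ is a splitting. The other pair is treated symmetrically.

1) Suppose that $V_{u,\phi}$ is isotonic. By (A4), $\phi$ has a splitting. If $J$ lies to the left of $J'$ and $s_J>0$, then
$$s_J\,b_*\le B_J\le B_{J'}\le s_{J'}\,b^*.$$
The last inequality also holds when $s_{J'}=0$, because (A4) then forces $B_{J'}=0$. Moving $J$ and $J'$ to the two ends of $I$ gives $b_*\le r_ub^*$.

Conversely, suppose that $b_*\le r_ub^*$. If $r_u=0$, then $b_*=0$, and (3) holds with $A=u'a^*$ and $B=0$. Otherwise, normalize $\sup u'=1$ and write $u'=\theta+(1-\theta)r_u$, with $\theta:I\to[0,1]$ decreasing. Put
$$A=\theta a^*+(1-\theta)r_ua_*,\qquad B=\theta b_*+(1-\theta)r_ub^*.$$
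Then $A$ is decreasing because $a^*\ge r_ua_*$, and $B$ is increasing because $b_*\le r_ub^*$. The two extremal splittings give (3), and Theorem 1 applies.

2) Necessity follows in the same way from $s_{J'}a_*\le A_{J'}\le A_J\le s_Ja^*$. For sufficiency, take $A=0$ and $B=u'b^*$ if $r_u=0$. Otherwise $\theta$ is increasing, and we take
$$A=\theta a_*+(1-\theta)r_ua^*,\qquad B=\theta b^*+(1-\theta)r_ub_*.\qquad∎$$

**Proof of Theorem 3**

For decomposable $u$ and $\phi$, expand $u'(x)\phi'(t)=A_0+B_0+W$, where
$$\begin{aligned}A_0&=m_uN_\phi+m_\phi N_u+N_uN_\phi,\\ B_0&=m_uP_\phi+m_\phi P_u+P_uP_\phi,\\ W&=m_um_\phi+N_uP_\phi+P_uN_\phi.\end{aligned}$$
The function $A_0\ge0$ is decreasing and tends to zero at the upper right corner of $S$. The function $B_0\ge0$ is increasing and tends to zero at the lower left corner.

*Necessity.* Theorem 1 gives $du\,d\phi=(A+B)\,dx\,dt$. Averaging in either variable, as in (A4), shows that $\phi$ and $u$ are decomposable. Replace $A$ and $B$ by their limits from the open upper right quadrant. They remain monotone and become right-continuous. The identity $u'\phi'=A+B$, valid almost everywhere, now holds everywhere.

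Put $A_1=A-A_0$ and $B_1=B-B_0$, so that $A_1+B_1=W$. Along a horizontal line, minimality of the Jordan decomposition gives $-dA\ge\phi'(t)\nu_u$ and $dB\ge\phi'(t)\pi_u$. The analogous bounds hold along vertical lines. Subtracting the increments of $A_0$ and $B_0$, we find
$$\begin{aligned}-dA_1&\ge P_\phi(t)\,\nu_u,&dB_1&\ge N_\phi(t)\,\pi_u&&\text{horizontally},\\ -dA_1&\ge P_u(x)\,\nu_\phi,&dB_1&\ge N_u(x)\,\pi_\phi&&\text{vertically}.\end{aligned}$$
Thus $A_1$ is decreasing and $B_1$ is increasing. Since $A_1\ge-A_0$ and $B_1\ge-B_0$, the limits at the corners show that both are nonnegative.

Let $\Sigma$ be a sum of the form (4). Follow the path
$$(x_0,t_1)\to(x_1,t_1)\to(x_1,t_2)\to\dots\to(x_n,t_n),$$
and then move vertically towards $t=1$. With the convention $N_\phi(t_{n+1})=0$, we obtain
$$\begin{aligned}A_1(x_0,t_1)&\ge\sum_{i=1}^nP_\phi(t_i)\big[N_u(x_{i-1})-N_u(x_i)\big]+\sum_{i=1}^nP_u(x_i)\big[N_\phi(t_i)-N_\phi(t_{i+1})\big]\\&=\Sigma+P_u(x_0)N_\phi(t_1),\end{aligned}$$
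where the equality is summation by parts. The vertical segment below $(x_0,t_1)$ gives $B_1(x_0,t_1)\ge N_u(x_0)P_\phi(t_1)$. Adding these two bounds and using $A_1+B_1=W$ yields $m_um_\phi\ge\Sigma$.

*Sufficiency.* Let $C(x,t)$ be the supremum of (4) subject to $x_n=x$ and $t_n\le t$. Then $0\le C\le m_um_\phi$, and $C$ is increasing in $t$. For $x<x'$, appending the step $(x_{n+1},t_{n+1})=(x',t)$ shows that
$$C(x',t)-C(x,t)\ge P_\phi(t)\big[N_u(x)-N_u(x')\big]+N_\phi(t)\big[P_u(x')-P_u(x)\big].$$
Both terms on the right are nonnegative. It follows that
$$A_1=m_um_\phi+P_uN_\phi-C\qquad\text{and}\qquad B_1=N_uP_\phi+C$$
are nonnegative, that $A_1$ is decreasing and $B_1$ is increasing, and that $A_1+B_1=W$.

Let $A$ and $B$ be the limits of $A_0+A_1$ and $B_0+B_1$ from the open upper right quadrant. They are monotone and semicontinuous, hence Borel, and their sum is $u'\phi'$. Theorem 1 gives isotonicity.

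*Formula (5).* Every sum (4) is at most $\bar N_u\bar P_\phi+\bar P_u\bar N_\phi$. Under the stated shape assumptions, all the mass of $\pi_u$ lies to the left of that of $\nu_u$. An atom at the turning point belongs to only one of the two measures. We can therefore choose $x_0\le x_1\le x_2$ so that $\pi_u(x_0,x_1]\to\bar P_u$ and $\nu_u(x_1,x_2]\to\bar N_u$. Taking $n=2$, $t_1\to0$ and $t_2\to1$ in (4) attains the bound in the limit. ∎
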